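# Closed Forms of Optimal Order for the Value Function of a Mixed-Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add two explicit operations to those defining the Gomory functions. Up to a linear substitution, the resulting expressions are exactly the everywhere finite value functions of rational pre-multiplied mixed-integer programs. For a program of bounded value with ν variables and encoding length L, one expression gives the optimal value at every feasible right-hand side and can be evaluated with $L^{O(\nu)}$ roundings. For these operations the order of the exponent cannot be improved, even with only two integer variables. For each number n of integer variables we also give a single pointwise operation which can replace both new ones. Both constructions take polynomial time when ν is fixed.

## 1. Introduction

Consider the mixed-integer program

$$(\mathrm{MIP}_b)\qquad z(b)=\min\{cx+dy:\ Ax+By\ge b,\ x\in\mathbb Z^n,\ y\in\mathbb R^p\}.$$

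The data A, B, c, d are fixed and integral, with total encoding length L, and b ranges over $\mathbb R^m$. We put ν = n + p and assume n ≥ 1. We also assume z(0) = 0, so that no feasible instance is unbounded. For infeasible b, z(b) = +∞. Rational programs with equations and sign constraints reduce to this form by scaling and a linear substitution in b.

Blair and Jeroslow [7] showed that the value function of a pure integer program is built from linear functions by sums, non-negative multiples, maxima and ceilings. Such an expression, a Gomory function, can be evaluated directly and is subadditive by construction. In [8] they showed that these operations do not suffice for mixed programs. They obtained an inductive class by adding infimal convolution, whose evaluation is itself an optimization problem. Blair's later formula [6] is explicit, but is not assembled from operations preserving subadditivity. The characterization in [2] concerns sets rather than functions. Size is a further difficulty: the classical construction nests ceilings as deeply as the Chvátal rank, which can be exponential in L with two variables [21, Chapter 23].

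We address both difficulties with the operations

$$u\star v=\frac{u+v}{2}+\Big\langle\frac{u-v}{2}\Big\rangle,\qquad H_aF(b)=\min\Big\{F(b),\ F(b-a)+\tfrac12F(2a)\Big\},$$

where ⟨s⟩ is the distance from s to the nearest integer. The first is mixed-integer rounding [19], written as a function. We call the second *halving*.

Let N be the least power of two exceeding n. Our main result is that, for every feasible b,

$$z(b)=\min_{r\in\{0,\dots,N-1\}^n}\{cr+G(b-Ar)\},\tag{1.1}$$

where G uses only the Gomory operations and ⋆. It has $L^{O(\nu)}$ roundings, nested to polynomial depth. The minimum in (1.1) amounts to $n\log_2N$ halvings. For fixed ν we thus construct, in polynomial time, one subadditive dual solution which is optimal for all feasible right-hand sides.

The closest quantitative work is that of Bhardwaj and Narayanan. For a single pure integer polyhedron they obtain split proofs of polynomial size in fixed dimension [4], and polynomial split rank in general [5]. We use the potential argument of [5]. Here, however, the cuts must be chosen before b is known, and they must give the exact mixed-integer optimum, which split cuts alone need not reach [12]. Kannan [18] and Eisenbrand and Shmonin [15] treat all b in fixed dimension by partitioning the right-hand sides and listing primal candidates. Fixed lists of multipliers for one round of cuts are studied in [3]. Iterated cuts are viewed as subadditive networks in [9].

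Section 2 collects definitions and quoted results. Section 3 approximates z uniformly. Section 4 proves (1.1) and the inductive characterization. Section 5 replaces ⋆ and halving by one pointwise operation depending only on n. Section 6 shows that expressions in the Gomory operations, ⋆ and halving can require cost $L^{\Omega(\nu)}$, in the sense defined below.

## 2. Definitions and Preliminary Results

**A. Circuits.** A *circuit* is a finite list of functions $\mathbb R^m\to\mathbb R$, called gates. Each is a rational linear function, or has one of the forms

$$U+V,\quad \lambda U,\quad \max\{U,V\},\quad \lceil U\rceil,\quad U\star V,\quad H_aU,$$

where U, V are earlier gates, λ ≥ 0 is rational and $a\in\mathbb Q^m$. The circuit computes its last gate.

Ceilings and ⋆ are *roundings*. If there are h halvings, then once their constants are known, each gate need only be evaluated at $2^h$ translates of b. We therefore define the *cost* as $2^h$ times the number of roundings. Note that

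$$u\star v=\min_{k\in\mathbb Z}\max\{u-k,\ v+k\}.\tag{2.1}$$

Following [8], a *pre-multiplied value function* is a function v ↦ z(Cv), where C is a rational matrix and z is the value function of a rational program.

**Proposition 2.1:** Every gate is an everywhere finite pre-multiplied value function. In particular, it is subadditive and vanishes at 0.

**Proof:** For linear functions and the Gomory operations see [8, Lemma 6.7 and Theorem 6.6]. For ⋆, use (2.1) with one new integer variable. For halving, subadditivity of U gives

$$H_aU(b)=\min_{k\in\mathbb Z_+}\{U(b-ka)+kU(2a)/2\},$$

which adds one integer column to the program for U. Q.E.D.

**B. Proximity and lattices.** Distances in the next statement are in the maximum norm.

**Proposition 2.2** [11]: Let D be an integer matrix with k columns and all subdeterminants at most Δ ≥ 1 in absolute value.

(a) Suppose a mixed-integer program with constraints Dξ ≥ e is feasible. Then every optimum of its linear relaxation lies within kΔ of a mixed-integer optimum.

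(b) Suppose e, e′ are integral and Dx ≥ e′ has an integer solution. Then every integer solution of Dx ≥ e lies within $k\Delta(\|e-e'\|_\infty+2)$ of one.

The proof of (a) in [11] changes a feasible point only by integer vectors, so it applies to mixed programs and real e. We also use (a) with the zero objective.

**Proposition 2.3** [16]: For a full lattice in k-dimensional Euclidean space and a point x at distance ρ from it, some nonzero vector π of the dual lattice satisfies $\langle\pi x\rangle\ge\rho\|\pi\|_2/(6k^2+1)$.

The *width* of a set along π is max πx − min πx. Its *lattice width* is the least width along a nonzero integer vector.

**Proposition 2.4** [15, Theorem 2.1 and Lemma 3.2]: There is a constant ω, depending only on n, such that every convex body in $\mathbb R^k$, k ≤ n, without interior integer points has lattice width at most ω. Suppose D is rational with k ≤ n columns and {x : Dx ≥ 0} = {0}. For fixed n one can compute in polynomial time a list of primitive integer vectors which contains a direction of least width for every nonempty {x : Dx ≥ e}.

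**C. Eliminating the continuous variables.** Let $u_i$ (i ∈ I) be the vertices and $u_j$ (j ∈ J) the primitive integer extreme rays of {u ≥ 0 : uB = d}. There are $L^{O(\nu)}$ of them, and I is nonempty since z(0) = 0. Put $a_i=u_iA-c$ and $a_j=u_jA$. By duality, there is a y with Ax + By ≥ b and cx + dy ≤ t if and only if

$$t+a_ix\ge u_ib\quad(i\in I),\qquad a_jx\ge u_jb\quad(j\in J).\tag{2.2}$$

For a given b, an integer x is *feasible* if it satisfies the second group of inequalities. We write $g(x)=\max_i(u_ib-a_ix)$. The value of the linear relaxation is denoted $z^*(b)$.

Let $q_i$ be the least common denominator of $a_i$. By Cramer's rule, one integer $\Delta=2^{L^{O(1)}}$ bounds the following quantities:

- the $q_i$;
- the 1-norms of the data rows, the $u_i,u_j,a_i,a_j$, and the basic dual solutions of the relaxation;
- the subdeterminants of the integer systems formed below from these vectors.

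All implied constants are absolute. By Proposition 2.2(a), $z-z^*\le2^{L^{O(1)}}$ on feasible right-hand sides.

**D. Cuts.** A *cut* is an inequality ℓ(x,t) ≥ U(b) which holds for every b and every solution of (2.2) with x integral. Here ℓ is a rational linear form independent of b, and U is a nondecreasing function computed without halving.

The inequalities (2.2) are cuts, as are $a_jx\ge\lceil u_jb\rceil$. We may take non-negative combinations of cuts, and maxima of right sides when the left sides agree. We use two further rules.

*Linear programming.* Suppose s cuts define a nonempty polyhedron Q(b), and ℓ is bounded below on it. Boundedness depends only on the left sides. The minimum of ℓ is the largest right side among the basic non-negative combinations giving ℓ. Hence $\ell\ge\min_{Q(b)}\ell$ is a cut. It needs $(s+1)^{O(n)}$ new gates and no roundings.

*Splitting.* Let $\pi\in\mathbb Z^n$ and let μ > 0 be rational. From cuts ℓ + μπx ≥ U and ℓ − μπx ≥ V, one rounding gives the cut

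$$\ell\ \ge\ \mu\big((U/\mu)\star(V/\mu)\big)=\min_{k\in\mathbb Z}\max\{U-\mu k,\ V+\mu k\}.\tag{2.3}$$

If t ≥ F(b) is a cut, then F ≤ z. Applying subadditivity to ±(Ax + By) also gives

$$F(b+Ax+By)=F(b)+cx+dy\qquad(x\in\mathbb Z^n,\ y\in\mathbb R^p).\tag{2.4}$$

## 3. One List of Cuts Approximates Every Instance

**Theorem 3.1:** Let 0 < ε ≤ 1 and Γ > 0 be rational, and let L′ be L plus their encoding lengths. There is a cut t ≥ F(b) such that

$$F(b)\ge\min\{z(b),\ z^*(b)+\Gamma\}-\varepsilon\qquad\text{whenever }z^*(b)<\infty .$$

Its circuit has $L'^{O(\nu)}$ roundings, nested to depth $L'^{O(1)}$, and can be constructed in time $L'^{O(n\nu)}$.

We first obtain a margin of infeasibility independent of b. We then list the cuts and prove that they make progress. In this section, "polynomial" means polynomial in L′.

Put θ = ε/(16Δ), δ = θ/(4Δ²) and M = Δ + Γ/δ. The initial polyhedron Q is defined by the cuts

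$$t+a_ix\ge u_ib,\qquad t+(a_i+Ma_j)x\ge u_ib+M\lceil u_jb\rceil\qquad(i\in I,\ j\in J).\tag{3.1}$$

For the analysis, fix b with $z^*(b)<\infty$, and put

$$T=\min\{z(b),z^*(b)+\Gamma\}-\varepsilon/2,\qquad D=\begin{pmatrix}A&B\\-c&-d\end{pmatrix}.$$

The construction will not use b or T.

**Lemma 3.2:** We have $t\ge z^*(b)$ on Q. Moreover, there is a vector e such that:

(i) if (x,t) ∈ Q and t ≤ T, then $D(x,y)\ge e+\delta\mathbf 1$ for some y;

(ii) D(x,y) ≥ e has no solution with x integral.

**Proof:** Put $k_j=\lceil u_jb\rceil$ and $s(x)=\max\{0,\ k_j-a_jx:j\in J\}$. An optimal basic dual solution is a convex combination of the $u_i$ plus a non-negative combination of the $u_j$. The latter coefficients sum to at most Δ. Hence $z^*(b)\le g(x)+\Delta s(x)$. On Q we therefore have

$$t\ge g(x)+Ms(x)\ge z^*(b)+\Gamma s(x)/\delta .$$

This proves the first assertion. It also shows that s(x) ≤ δ when t ≤ T.

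Now maximize σ ≤ 1 over (b″,σ), subject to

$$\lfloor b\rfloor\le b''\le\lfloor b\rfloor+\mathbf 1,\qquad k_j-1+\sigma\le u_jb''\le k_j\quad(j\in J).$$

The choice b″ = b allows a positive σ. The data are integral, so the optimum is at least 1/Δ. For an optimal b″, the vector b′ = (1 − θ)b + θb″ satisfies

$$\|b'-b\|_\infty\le\theta,\qquad k_j-1+\theta/\Delta\le u_jb'\le k_j .$$

Take $e=(b'-2\delta\mathbf 1,\ -T-\varepsilon/4)$.

In (i), we have $a_jx\ge k_j-\delta\ge u_j(b'-\delta\mathbf 1)$. Since Δθ + δ ≤ ε/4, we also have $T+\varepsilon/4-\delta+a_ix\ge u_i(b'-\delta\mathbf 1)$. Then (2.2) supplies y.

In (ii), a solution would satisfy $a_jx\ge u_jb'-2\delta\Delta>k_j-1$. Thus x would be feasible for b. But

$$g(x)\le T+\varepsilon/4+\Delta(\theta+2\delta)<T+\varepsilon/2\le z(b),$$

a contradiction. Q.E.D.

**Definition 3.3:** A *frame* is a linearly independent family of scaled rows $\lambda_kD_k$, each $\lambda_k$ being a power of two in $[1/(2\nu\Delta^2),\ (m+1)/\delta]$. Its *space* E consists of the combinations $\varphi=\sum\chi_k\lambda_kD_k$ whose y-part is zero, regarded as forms in x. We put

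$$|\varphi|=\sum|\chi_k|,\qquad \|r\|=\max\{\varphi r:\varphi\in E,\ |\varphi|\le1\}=\min_y\max_k\lambda_k|D_k(r,y)|.$$

The last equality is linear programming duality. There are $L'^{O(\nu)}$ frames.

**Lemma 3.4:** Let $\eta=1/(84\nu^4)$. For each frame one can list, in time $L'^{O(\nu)}$, nonzero vectors of $E\cap\mathbb Z^n$ with the following property. If ‖x′ − x‖ ≥ 1/(2ν) for all $x'\in\mathbb Z^n$, then ⟨πx⟩ ≥ η|π| for some listed π.

**Proof:** Nonzero vectors of $E\cap\mathbb Z^n$ have norm at least $2^{-L'^{O(1)}}$. Let ρ run through the powers of two between this bound and $14\nu^4$. Cover the cube $\|\chi\|_\infty\le\rho$ by at most $(4\nu)^\nu$ cubes of side ρ/(2ν). From each, select a vector of $E\cap\mathbb Z^n$ if it contains one. The algorithm of [17] does this within the stated time. List the nonzero selections.

If $\pi\in E\cap\mathbb Z^n$ has |π| ≤ ρ, the selection from its cube has norm at most 3ρ/2 and leaves a remainder of norm at most ρ/2. By iteration, every such π with $|\pi|\le7\nu^4$ is a sum of listed vectors whose norms total at most 6|π|.

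Give E the Euclidean norm $\|\chi\|_2$. The dual norm on $\mathbb R^n/E^\perp$ is at least ‖·‖. The image of $\mathbb Z^n$ there is a lattice with dual $E\cap\mathbb Z^n$. Proposition 2.3 gives a nonzero π with $\langle\pi x\rangle\ge|\pi|/(14\nu^4)$, whence $|\pi|\le7\nu^4$. Decompose π as above. Since ⟨·⟩ is subadditive, one summand has the required property. Q.E.D.

**Proof of Theorem 3.1:** Put

$$\kappa=\eta/16,\qquad\gamma=\eta^2/32,\qquad C_0=1+(m+1)\log(1/\delta).$$

Choose a polynomially bounded integer $j_0$ with $j_0\gamma/4>C_0+(m+1)\log(\nu\Delta^2)$.

*The construction.* There is one stage for each $\Lambda=\Gamma,\ \tfrac34\Gamma,\ (\tfrac34)^2\Gamma,\dots$ exceeding ε/2. Each stage has $j_0$ rounds. In a round we consider all choices of:

- a frame, and a vector π from its list;
- a form φ from a fixed rational κ/2-net of {φ ∈ E : |φ| ≤ 2ν(m+1)};
- a multiple w of κ/2 in $(0,\ 3+j_0\gamma]$.

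A covering by cubes gives nets of size $L'^{O(\nu)}$ with entries of polynomial length. For each choice put ℓ = φx + wt/Λ and μ = κ/|π|. If both forms ℓ ± μπx are bounded below on the polyhedron of the preceding round, apply the linear programming rule to them and add the cut (2.3).

Every added cut has a positive coefficient of t, so the polyhedra remain nonempty. Let F(b) be the minimum of t over the last one. The bounds on roundings, depth and time follow directly.

Initially t ≥ T − Γ, by Lemma 3.2. It suffices to show that a stage which starts with t ≥ T − Λ ends with t ≥ T − 3Λ/4.

*A convex potential.* Choose a minimal set S of rows for which Lemma 3.2(ii) holds, and put $\sigma_k(x,y)=D_k(x,y)-e_k$. If all these slacks are non-negative at a point, each is at most νΔ². Indeed, by minimality and Proposition 2.2(a), the rows S∖{k} have a mixed-integer solution within νΔ of the point, and that solution violates row k.

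For (x,t) ∈ Q with t ≤ T, define

$$f(x)=\min_y\Big(-\sum_{k\in S}\log\sigma_k(x,y)\Big),$$

the minimum being over y with positive slacks. It is attained, because the non-negative slack vectors for this x form a polytope which meets the positive orthant. By Lemma 3.2(i),

$$-(m+1)\log(\nu\Delta^2)\le f(x)\le C_0-1.\tag{3.2}$$

Let $\sigma_k$ be the slacks at a minimizer y. Stationarity says that $\varphi^*=\sum_{k\in S}D_k/\sigma_k$ has zero y-part. Hence $\sum_k\sigma_k(x,y')/\sigma_k=|S|$ for all y′. Taking y′ from Lemma 3.2(i) gives $\sigma_k\ge\delta/(m+1)$.

Choose powers of two $\lambda_k\in[1/(2\sigma_k),1/\sigma_k]$. Among the rows $\lambda_kD_k$, k ∈ S, choose a basis of their span with maximum volume. This is a frame, and every one of those rows has coordinates of absolute value at most 1 in it. Three consequences follow.

First, $|\varphi^*|\le2\nu(m+1)$.

Second, ‖x′ − x‖ ≥ 1/(2ν) for all integer x′. Otherwise a suitable y′ would change each slack by less than $\sigma_k$, giving a mixed-integer solution of the rows S.

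Third, if (x′,t′) ∈ Q, t′ ≤ T and ‖x′ − x‖ ≤ 1, then

$$f(x')\ge f(x)-\varphi^*(x'-x)+\|x'-x\|^2/8.\tag{3.3}$$

To see this, let $v_k$ be the relative change in slack k between the two minimizers. Then $\sum v_k=\varphi^*(x'-x)$ and $\max|v_k|\ge\|x'-x\|$. Now use $v-\log(1+v)\ge\min\{v^2,1\}/8$.

*Progress in a stage.* We adapt the invariant of [5]. Let $Q_j$ be the polyhedron after j rounds of the stage, and put τ = (T − t)/Λ. Then τ ≤ 1 on $Q_0$. We claim that

$$\Psi_j(x,t):=f(x)+\tau^2+j\gamma(\tau-\tfrac12)\le C_0\qquad\text{on }Q_j\cap\{\tau\ge0\}.\tag{3.4}$$

For j = 0 this follows from (3.2). Suppose it holds for j but fails for j + 1 at $\xi=(x,t)\in Q_{j+1}$. Then τ > 1/2 and $\Psi_j(\xi)>C_0-\gamma/2$. Use the frame found above for x, and put

$$\ell^*(r,s)=\varphi^*r+(2\tau+j\gamma)s/\Lambda,\qquad\|(r,s)\|=\max\{\|r\|,|s|/\Lambda\}.$$

Let $\xi'\in Q_j$ and ρ = ‖ξ′ − ξ‖ ≤ 1/2. Then (3.4) applies at ξ′, and together with (3.3) it gives

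$$\ell^*(\xi'-\xi)\ge\rho^2/8-\gamma/2.$$

The construction includes a form ℓ within κ of $\ell^*$ in the dual norm. By Lemma 3.4 it also includes a π with ⟨πx⟩ ≥ η|π|. Both forms $\ell_\pm=\ell\pm\mu\pi$ lie within 2κ of $\ell^*$, so

$$\ell_\pm(\xi'-\xi)\ \ge\ \rho^2/8-2\kappa\rho-\gamma/2\ \ge\ -8\kappa^2-\gamma/2 .$$

The middle expression is positive at ρ = 1/2. Since $Q_j$ is convex and contains ξ, the final bound holds for all $\xi'\in Q_j$. The cut (2.3) for this choice is therefore added, and its right side is at least

$$\ell(\xi)+\mu\langle\pi x\rangle-8\kappa^2-\gamma/2\ \ge\ \ell(\xi)+\kappa\eta-8\kappa^2-\gamma/2\ =\ \ell(\xi)+\eta^2/64 .$$

This contradicts $\xi\in Q_{j+1}$ and proves (3.4).

By (3.2) and the choice of $j_0$, inequality (3.4) excludes τ ≥ 3/4 on $Q_{j_0}$. Q.E.D.

## 4. An Exact Closed Form

An approximation can be made exact when a single row of (2.2) accounts for the value of all nearly optimal solutions.

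**Lemma 4.1:** Let 0 < θ ≤ 1 and Γ > 0 be rationals of length $L^{O(1)}$. There is a cut t ≥ G(b), with the bounds of Theorem 3.1, which has the following property. Suppose $z^*(b)<\infty$ and $\zeta\le\min\{z(b),z^*(b)+\Gamma\}$. Let X be the set of feasible x with g(x) ≤ ζ + θ. Then G(b) ≥ ζ in each of these cases:

(i) X is empty;

(ii) for some i ∈ I, the form $a_ix$ has a constant value $\alpha\le u_ib-\zeta$ on X.

**Proof:** We construct one cut for (i) and at most one for each i ∈ I, and take their maximum. For (i), apply Theorem 3.1 with parameters θ and Γ + θ.

Suppose X is nonempty and (ii) holds. Write $s=q_i(t-\zeta)$ and $w=q_i(a_ix-\alpha)$. Then w is integral at integer x, and row i implies

$$s+w\ge0.\tag{4.1}$$

Let K be the least power of two which is at least nΔ³(Δ + 3/θ). We claim that w ≤ Ks whenever x is feasible and t ≥ g(x).

If x ∈ X, then w = 0 and s ≥ 0. Otherwise t − ζ > θ. Consider (2.2) at levels t and ζ + θ, with denominators cleared and right sides rounded up. Proposition 2.2(b) gives x′ ∈ X within nΔ(Δ(t − ζ) + 3) of x. Hence $w=q_ia_i(x-x')\le K(t-\zeta)\le Ks$, as claimed.

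Thus the program with the original constraints and objective $q_i(K(cx+dy)-a_ix)$ is bounded, a property independent of the feasible b. For each i with this property, apply Theorem 3.1 to that program, with error 1 and its own bound on the integrality gap. At the present b, the resulting cut implies

$$s-w/K\ge-1/K.\tag{4.2}$$

A combination of (4.1) and (4.2) gives s ≥ −1/K. Suppose we have s + μw ≥ 0 with μ ≥ 2/K. Splitting these last two inequalities gives

$$s+\tfrac\mu2w\ \ge\ \min_{k\in\mathbb Z}\max\{-\tfrac\mu2k,\ \tfrac\mu2k-\tfrac1K\}\ \ge\ 0 .$$

Starting from (4.1), we reach s + w/K ≥ 0 after $\log_2K$ steps. One more split, with (4.2), gives

$$s\ge\min_{k\in\mathbb Z}\max\{-k/K,\ (k-1)/K\}=0,$$

that is, t ≥ ζ. The numbers ζ and α entered only through constant terms. The left sides and operations are therefore independent of b. Q.E.D.

The hypothesis of the lemma can fail for the original program. We next show that it always holds, with ζ = z(b), after x is restricted to $N\mathbb Z^n$.

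**Theorem 4.2:** There is a nondecreasing function G, computed without halving, such that (1.1) holds for every feasible $b\in\mathbb R^m$. Its circuit has $L^{O(\nu)}$ roundings, nested to depth $L^{O(1)}$, and can be constructed in time $L^{O(n\nu)}$. The right side of (1.1) is obtained from G by $n\log_2N$ halvings, and so has cost $L^{O(\nu)}$.

**Proof:** Let Γ bound $z-z^*$ on feasible right-hand sides, and let θ = 1/(2Δ). Apply Lemma 4.1 to the program with data NA, B, Nc, d. Its relaxation has value $z^*$, its value function is at least z, and its rows in (2.2) are $Na_i$ and $Na_j$.

We claim that G(b) ≥ z(b) for feasible b. Take ζ = z(b), and suppose neither case of the lemma applies. Choose an affine basis $x^0,\dots,x^k$ of X. Since k + 1 ≤ N, there are positive integers $n_0,\dots,n_k$ with sum N. The integer point

$$\bar x=\sum_l n_lx^l=\sum_l\frac{n_l}{N}\,(Nx^l)$$

is feasible for the original program, by convexity.

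Fix i ∈ I. If $a_i$ is constant on X, the failure of (ii) gives $a_i\bar x>u_ib-\zeta$. Otherwise some $a_ix^l$ exceeds the least of these values by at least 1/Δ, and

$$a_i\bar x\ \ge\ N\min_la_ix^l+1/\Delta\ \ge\ u_ib-\zeta-\theta+1/\Delta\ >\ u_ib-\zeta .$$

Thus $g(\bar x)<z(b)$, which is impossible. This proves the claim.

For every integer r we now have cr + G(b − Ar) ≥ cr + z(b − Ar) = z(b). Conversely, write an optimal solution as (r + Nx, y) with $r\in\{0,\dots,N-1\}^n$. Since G is the right side of a cut for the scaled program, G(b − Ar) ≤ Ncx + dy. This proves (1.1).

Finally, let $A_j$ be a column of A. Suppose a gate U satisfies $U(b+2kA_j)=U(b)+2kc_j$ for all b. Then

$$H_{kA_j}U(b)=\min\{U(b),\ U(b-kA_j)+kc_j\}.$$

This function satisfies the same identity with k in place of 2k, and retains the corresponding identities for the other columns. By (2.4) we may start from G and take k = N/2, N/4, …, 1 for each column in turn. The result is the right side of (1.1). Since $N^n\le(2n)^n$, the bound on cost follows. Q.E.D.

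The function just constructed is nondecreasing and subadditive, and equals cx + dy at Ax + By for integer x. It is therefore an optimal subadditive dual solution for every feasible b. We can also remove infimal convolution from the characterization in [8].

**Corollary 4.3:** For an everywhere finite function, the following are equivalent:

(a) it is a pre-multiplied value function;

(b) it is a mixed Gomory function in the sense of [8];

(c) it has the form v ↦ F(Cv), with C rational and F computed by a circuit.

**Proof:** The equivalence of (a) and (b) is [8, Theorem 6.6]. Theorem 4.2 shows that (a) implies (c), and Proposition 2.1 gives the converse. Q.E.D.

## 5. One Pointwise Operation for Each Integer Dimension

Halving evaluates a function at two points, whereas the Gomory operations use only values at b. The latter feature can be retained if the new operation depends on n. For a positive integer R = R(n), chosen below, let $V=\{-R,\dots,R\}^n$ and define

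$$\Phi_n\big((U_v)_{v\in V}\big)=\min_{w\in\mathbb Z^n}\max_{v\in V}\,(U_v-vw).$$

This is a finite, nondecreasing value function, independent of the program. It includes ⋆ as a special case: if $U_v=((R+v_1)u+(R-v_1)u')/2$, then $\Phi_n(U)=R\,(u\star u')$.

**Theorem 5.1:** The value function of every program $(\mathrm{MIP}_b)$ with n integer variables agrees, on feasible right-hand sides, with a function built from linear functions by the Gomory operations and $\Phi_n$. For fixed ν, a circuit in these operations can be constructed in polynomial time.

For a single polyhedron, Del Pia and Weismantel [14] proved finite convergence using integral lattice-free polyhedra. The maximal such polyhedra have finitely many types [1, 20], and disjunctions of smaller dimension do not suffice [13]. We follow the idea of induction over faces from [14], with a polynomial list of projections that serves every b.

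In this section A denotes an integer matrix with rows $a_i$, and

$$Z_A(\beta)=\min_{x\text{ integral}}\ \max_i\,(\beta_i-a_ix).$$

This is the value function of $\min\{t:Ax+t\mathbf 1\ge\beta\}$. Call A *bounded* if Ax ≥ 0 implies x = 0. In that case the set X(β) of optimal x is finite and nonempty.

**Lemma 5.2:** For fixed n there is a constant $R_0$ with the following property. Given a bounded A with at most n columns, one can list integer matrices W with n rows in polynomial time, so that the following holds. If α is integral, $Z_A(\alpha)=0$, and no row satisfies $a_ix=\alpha_i$ throughout X = X(α), then for some listed W the polytope W(conv X) has diameter at most $R_0$ in the maximum norm and no integer point in its relative interior.

**Proof:** We build matrices whose rows form part of a lattice basis, starting with the empty matrix. Given W of less than full rank, consider the slices

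$$S=\{x:Ax\ge\alpha,\ Wx=h\},\qquad h\text{ integral}.$$

In unimodular coordinates they have a common constraint matrix. Proposition 2.4 lists width directions π for them, each extending W to part of a basis.

For each such π, and each vertex u of {u ≥ 0 : π − uA lies in the row space of W}, write π = uA + λW and append the row π − ⌊λ⌋W. There are at most n levels, with polynomially many choices at each. List all the matrices obtained, padded with zero rows.

Now fix α as stated. The relative interior of conv X lies in {Ax > α}, which contains no integer point. Suppose we have reached a matrix W with k rows for which Y = W(conv X) has diameter at most $\rho_k$, a number depending only on k and n. If Y has no relative interior integer point, we are done.

Otherwise let h be such a point. The slice S meets the relative interior of conv X, and hence meets {Ax > α}. So W cannot have full rank, and S is full-dimensional in {Wx = h} with no relative interior integer point. Choose a listed π of width at most ω on S. Let u be an optimal dual vertex for minimizing π over S. The affine function

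$$\psi(x)=u(Ax-\alpha)=(\pi-\lambda W)x-u\alpha$$

is non-negative on conv X and at most ω on S.

There are only finitely many possibilities for the lattice polytope Y − h. Hence there is σ > 0, depending only on k and n, such that h − σ(w − h) ∈ Y for all w ∈ Y. Given x ∈ X, choose x′ ∈ conv X with Wx′ = h − σ(Wx − h). Then (σx + x′)/(1 + σ) ∈ S, so ψ(x) ≤ ω(1 + 1/σ).

The appended row therefore has width at most $\omega(1+1/\sigma)+k\rho_k$ on X. This gives a bound $\rho_{k+1}$. The process stops after at most n steps. Q.E.D.

Choose R so that every lattice polytope in $\mathbb R^n$ of diameter at most $R_0$ is described by equations and facet inequalities with normals in V. This is possible because there are finitely many such polytopes up to integer translation.

**Lemma 5.3:** For fixed n and bounded A with at most n columns, a circuit for $Z_A$ in the Gomory operations and $\Phi_n$ can be constructed in polynomial time.

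**Proof:** We now allow $\Phi_n$ in the right sides of cuts. By induction on k, for all bounded A, we construct a cut $t\ge G_k(\beta)$ such that $G_k\ge Z_A-1$ everywhere, and

$$G_k(\alpha)=Z_A(\alpha)\qquad\text{for integral }\alpha\text{ with }\dim X(\alpha)\le k.$$

By (2.4), it is enough to check this equality when $Z_A(\alpha)=0$.

Take $G_0$ from Lemma 4.1, with θ = 1/2 and Γ a bound on the integrality gap. Case (i) gives $G_0\ge Z_A-1$. Case (ii) gives equality at integral α whenever some row is tight throughout X(α). This includes dim X(α) = 0.

For the inductive step we perturb the objective. Let φ be an integer row vector, let Δ bound the subdeterminants of A, and let $K>3n\Delta\|\varphi\|_1$ be an integer. Put $A^\varphi=KA-\mathbf 1\varphi$. Then

$$Z_{A^\varphi}(K\alpha)=\min_{x\text{ integral}}\{K\max_i(\alpha_i-a_ix)+\varphi x\}.$$

For integral α, an integer x whose original value exceeds the optimum by s ≥ 1 lies within 3nΔs of X(α), by Proposition 2.2(b). The new minimizers are therefore exactly the minimizers of φ on X(α). At α = 0 the only one is x = 0, which shows that $A^\varphi$ is bounded.

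For each W from Lemma 5.2, choose one K suitable for all φ = vW with v ∈ V. Let $U_v(\beta)$ be the function $G_{k-1}$ for $A^{vW}$, evaluated at Kβ. Then $Kt+vWx\ge U_v(\beta)$ is a cut. Since Wx is integral, so is $t\ge\Phi_n(U(\beta))/K$. Let $G_k$ be the maximum of these right sides and $G_0$.

Suppose α is integral, $Z_A(\alpha)=0$, dim X(α) ≤ k, and no row is tight throughout X(α). Take W from Lemma 5.2. Put Y = W(conv X(α)) and $m_v=\min_{w\in Y}vw$. Always $U_v(\alpha)\ge m_v-1$. If v is nonconstant on Y, the perturbed optimal set has smaller dimension, so $U_v(\alpha)=m_v$.

Let $w\in\mathbb Z^n$. If w is outside the affine hull of Y, some v ∈ V has $vw\le m_v-1$. Otherwise, since w is not in the relative interior of Y, some v ∈ V which is nonconstant on Y has $vw\le m_v$. In both cases $U_v(\alpha)-vw\ge0$. Hence $\Phi_n(U(\alpha))\ge0$, completing the induction. The recursion has depth n, with polynomially many calls on data of polynomial length at each level.

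It remains to treat real β. Put $\zeta=Z_A(\beta)$ and $\alpha=\lfloor\beta-\zeta\mathbf 1\rfloor$. Every integer x has some $a_ix\le\beta_i-\zeta$, and hence $a_ix\le\alpha_i$. Thus $Z_A(\alpha)\ge0$. Monotonicity and (2.4) give $G_n(\beta)\ge G_n(\alpha)+\zeta\ge\zeta$. So $G_n=Z_A$. Q.E.D.

**Proof of Theorem 5.1:** Scale the objective so that the $a_i$ of (2.2) are integral. For fixed ν this takes polynomial time.

Suppose b is feasible and an integer x violates the inequalities $a_jx\ge\lceil u_jb\rceil$ by at most s, where s ≥ 1. By Proposition 2.2(b), x lies within 3nΔs of a feasible point. Hence, for an integer $M\ge3n\Delta\max_i\|a_i\|_1$, the minimum of t subject to (3.1) and integral x equals z(b). In other words,

$$z(b)=Z_{A'}(\beta(b)),$$

where A′ is the matrix of (3.1) and the components of β(b) are Gomory functions.

Choose an integer r in the relative interior of {A′r ≥ 0}. Rows which are positive on r can be deleted without changing $Z_{A'}$, because large multiples of r may be added to x. Some rows remain, since z(0) = 0. For these rows, non-negativity of all of them implies that all vanish. A unimodular change of variables and deletion of zero columns now leaves a bounded matrix, and Lemma 5.3 applies. If no column remains, the function is simply a maximum of components of β. Q.E.D.

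## 6. How Many Roundings Are Needed?

We return to the circuits of Section 2, without $\Phi_n$. Our examples have few rows but many infeasible instances, each of which is thin in only one integer direction.

**Example 6.1:** Let k ≥ 1 and q ≥ 2 be integers. Put $w=2q^k$ and M = k(w + 1) + 1. In the variables $x_0,\dots,x_k$, let

$$y_j=x_j\quad(1\le j<k),\qquad y_k=Mx_k-x_1-\dots-x_{k-1}.$$

The rows of A are the forms

$$\pm x_0,\qquad\pm(y_j+Mrq^{j-1}x_0)\qquad(1\le j\le k,\ 0\le r<q).$$

Let $z(b)=\min\{t:Ax+t\mathbf 1\ge b\}$. We require $x_0$ and $x_k$ to be integral. Each other variable, including t, may be declared integral or continuous. Then ν = k + 2 and $L=O(k^3q\log q)$.

Let $\kappa=\sum_jr_jq^{j-1}$ be any of the integers $0,\dots,q^k-1$, written in base q. Put $\eta_j=y_j+Mr_jq^{j-1}x_0$. By making the unused rows redundant, we can choose b so that {Ax ≥ b} is the parallelepiped

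$$P^\kappa=\{x:\ 0\le x_0\le w,\ \ 1\le\eta_j\le w+1\ \ (1\le j\le k)\}.$$

On it, the form $\pi^\kappa=x_k+\kappa x_0=\sum_j\eta_j/M$ lies strictly between 0 and 1. Hence z(b) > 0.

The forms $x_0,\eta_1,\dots,\eta_{k-1},\pi^\kappa$ are a basis of the integer forms. A form with integer coordinates $\pi_0,\dots,\pi_k$ in this basis has width

$$w\Big(|\pi_0|+\sum_{0<j<k}|\pi_j+\pi_k/M|+|\pi_k|/M\Big)$$

on $P^\kappa$. This is at least w unless the form is a multiple of $\pi^\kappa$.

**Theorem 6.2:** In Example 6.1, if z(b) = F(Cb) for all b, where C is rational and F is computed by a circuit, then that circuit has cost at least $q^{\nu-2}$. Consequently, for every ν ≥ 3 and 2 ≤ n ≤ ν there are programs with arbitrarily large L which require cost $L^{\Omega(\nu)}$.

**Proof:** Suppose the circuit has h halvings and ρ roundings, with $2^h\rho<q^k$.

*Removing the halvings.* Replace every $H_aU$ by U, and let G(b) be the resulting function evaluated at Cb. We have $H_aU\le U$, and subadditivity gives $U(2v)\le2H_aU(v)$. All the other operations are nondecreasing and subadditive. Induction along the circuit therefore gives

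$$G(b)\ge z(b),\qquad G(2^hb)\le2^hz(b).$$

In particular, G(Ax) ≤ 0 for $x\in2^h\mathbb Z^{k+1}$, and $G(-\epsilon e_i)\le0$ for every unit vector $e_i$ and ε > 0. Regard zero multiples as linear gates, and delete gates which do not lead to the output.

*Each rounding has a fixed direction.* Let $x\in2^h\mathbb Z^{k+1}$. For every gate U, the number U(Ax) + U(−Ax) is non-negative, and for the output it is zero. If it is zero for a gate, it is zero for the inputs. For the nonlinear operations this follows from

$$\max\{u,v\}\ge u,v,\qquad\lceil u\rceil\ge u,\qquad u\star v\ge(u+v)/2,\tag{6.1}$$

and these inequalities must moreover be equalities at ±Ax.

By subadditivity, each gate is then additive on this lattice, say $U(Ax)=p_Ux$. The inputs of a maximum have the same vector $p_U$. To a ceiling $\lceil U_1\rceil$ assign the direction $\pi=p_{U_1}$. To $U_1\star U_2$ assign $\pi=(p_{U_1}-p_{U_2})/2$. Equality in (6.1) shows that $2^h\pi$ is integral.

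*Coefficients for the slacks.* By induction, $U(-\epsilon e_i)$ is affine in ε for small ε > 0, with a non-negative constant term. This term is zero at the output, and hence, by (6.1), at every gate. Write $U(-\epsilon e_i)=\epsilon U'_i$.

For a maximum or ⋆, the vector U′ is the componentwise maximum of those of the inputs, since u ⋆ v = max{u,v} near the origin. For a ceiling, U′ = 0 and $U_1'\le0$. For the output, G′ ≤ 0.

*A missing direction.* Since $\rho<q^k$, there is a κ such that no rounding direction is a nonzero multiple of $\pi^\kappa$. Take the corresponding b, and let $x^\circ$ be the center of $P^\kappa$. As in the rank arguments of [10], we shrink the polytope gradually. Put

$$P_0=P^\kappa,\qquad P_j=x^\circ+(1-j/\rho)(P^\kappa-x^\circ)\quad(1\le j\le\rho).$$

Every nonzero rounding direction π has width at least $2^{-h}w>2\rho$ on $P^\kappa$. Hence each point of $P_{j+1}$ is a convex combination of points of $P_j$ at which πx is integral. This is also true for π = 0.

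We claim that, if j roundings occur up to and including the gate U, then

$$U(b)\le p_Ux+U'(Ax-b)\qquad\text{for all }x\in P_j.\tag{6.2}$$

For a linear gate equality holds. Sums, non-negative multiples and maxima preserve (6.2), because Ax − b ≥ 0.

For a rounding, first take $x\in P_{j-1}$ with πx integral. At a ceiling we have $U_1(b)\le\pi x$, so U(b) ≤ πx. At a gate ⋆, formula (2.1) gives

$$U(b)\le\max\{U_1(b)-\pi x,\ U_2(b)+\pi x\}\le p_Ux+U'(Ax-b).$$

The right side of (6.2) is affine in x, so the inequality extends to $P_j$ by convexity. This proves the claim.

At the output, (6.2) with $x=x^\circ$ gives G(b) ≤ 0. This contradicts G(b) ≥ z(b) > 0, so the cost is at least $q^k=q^{\nu-2}$. For the last assertion take q ≥ ν, so that $L\le q^{O(1)}$. Q.E.D.

Thus the exponent in Theorem 4.2 has the right order, and it must count the continuous variables as well as the integer ones. With two integer variables, q = 2 and k growing, each instance of Example 6.1 can be solved in polynomial time, yet every circuit for its value function has cost at least $2^{\nu-2}$.
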